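\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Size-Bias Approach to the Stein Operator of\\
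Multivariate Generalized Gamma Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonin, Masiello and Maume-Deschamps base their kernel method for Multivariate
Generalized Gamma Convolutions (MGGC) on a Stein operator, which they obtain by
Fourier inversion of a partial differential equation. We deduce their theorem
from the relation $\Gamma(\alpha+1)=\alpha\Gamma(\alpha)$ by rounding the scales
to a grid. The proof differentiates nothing, uses neither the inversion formula
nor the theory of infinitely divisible laws, and needs no prior information on
moments. It covers every Borel test function for which both sides of the Stein
identity converge absolutely.
\end{abstract}

% =====================================================================
\section*{Introduction}
% =====================================================================

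Generalized gamma convolutions are the weak limits of sums of independent gamma
variables \citep{Thorin1977,Bondesson1992}. Their densities are rarely
available, especially in several dimensions. To estimate them without a density,
\citet{Gonin2026} associate with a Thorin measure $\nu$ on $\Rp^d$ the operator
\[
  (\mathcal T_\nu f)(x)=\ip{x}{f(x)}
  -\int_{\Rp^d}\int_0^\infty e^{-z}\ip{s}{f(x+zs)}\,\dd z\,\nu(\dd s).
\]
Their main theorem (Theorem~4.2) says that $\mathcal T_\nu$ is a Stein operator
for the corresponding MGGC law whenever $\int\|s\|\,\nu(\dd s)<\infty$. Their
kernel, their discrepancy and their estimator are all built from it.

Our purpose is to give an elementary proof of this theorem. The idea is that
weighting a gamma variable by its own value raises its shape by one, which
amounts to adding an independent exponential variable. For a finite sum of gamma
variables this already is the Stein identity. When the test function is
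continuous with compact support, the unbounded factor $x$ is harmless, and the
identity passes to weak limits.

Section~\ref{sec:mggc} fixes the notation and states the two textbook facts that
we use. Section~\ref{sec:stein} describes the earlier proofs and the origin of
our ingredients. The theorem is proved in Section~\ref{sec:main}, where we also
remove the moment condition from the underlying size-bias identity.
Section~\ref{sec:ksd} recovers the weak convergence theorem of
\citet{Gonin2026} for the Kernel Stein Discrepancy (KSD).

% =====================================================================
\section{Background on MGGC}
\label{sec:mggc}
% =====================================================================

The univariate class is treated in the monograph of \citet{Bondesson1992}, and
vector-valued scales appear in \citet{Bondesson2009}. We keep the parametrisation
of \citet{Gonin2026}. Integrals against $\nu$ are over $\Rp^d$, and $C_c$ is the
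space of continuous real functions on $\R^d$ with compact support. The letter $E$
always denotes an $\mathrm{Exp}(1)$ variable independent of all the others.

\subsection{Multivariate generalized gamma convolutions}

\begin{definition}[The law $\mathcal G_d(\nu)$]
\label{def:mggc}
Let $\nu$ be a positive Borel measure on $\Rp^d$. A random vector $X$ in $\Rp^d$
has law $\PP_\nu=\mathcal G_d(\nu)$ if
\begin{equation}
  \varphi_X(t):=\E\bigl[e^{\im\ip{t}{X}}\bigr]
  =\exp\Bigl(-\int\log\bigl(1-\im\ip{s}{t}\bigr)\,\nu(\dd s)\Bigr),
  \qquad t\in\R^d,
  \label{eq:cf}
\end{equation}
the integral being absolutely convergent.
\end{definition}

Mass at the origin has no effect, so we take $\nu(\{0\})=0$. Except in
Section~\ref{sec:nomoment}, we assume, as \citet{Gonin2026} do, that
\begin{equation}
  \int\|s\|\,\nu(\dd s)<\infty.
  \label{eq:moment}
\end{equation}
The further integrability conditions in their definition of a Thorin measure will
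not be needed.

\begin{example}[Finite gamma convolutions]
\label{ex:finite}
The law $\Gamma(\alpha,1)$ has density
$\gamma_\alpha(z)=z^{\alpha-1}e^{-z}/\Gamma(\alpha)$ on $(0,\infty)$ and
characteristic function $(1-\im t)^{-\alpha}$. Hence, for independent
$Z_i\sim\Gamma(\alpha_i,1)$ and vectors $a_i\in\Rp^d$,
\[
  Z_i+E\sim\Gamma(\alpha_i+1,1)
  \qquad\text{and}\qquad
  \sum_{i=1}^pZ_i\,a_i\sim\mathcal G_d\Bigl(\sum_{i=1}^p\alpha_i\delta_{a_i}\Bigr).
\]
\end{example}

\subsection{Two standard facts}

Besides Fubini's theorem and dominated convergence, the main proof uses the
following; see for instance \citet{Kallenberg2002}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{L\'evy's continuity theorem.} If $Y_n,Y$ are random vectors
  and $\varphi_{Y_n}\to\varphi_Y$ pointwise, then $Y_n\Rightarrow Y$, that is,
  $\E[h(Y_n)]\to\E[h(Y)]$ for every bounded continuous $h$.
\item\label{F2} Two positive Borel measures on $\R^d$ which are finite on compact
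  sets and give the same integral to each $g\in C_c$ are equal.
\end{enumerate}
The only role of \ref{F1} is to return from formula \eqref{eq:cf} to the original
description of the class by limits of finite gamma convolutions.

% =====================================================================
\section{Background on Stein operators and size bias}
\label{sec:stein}
% =====================================================================

\subsection{Stein operators}

A linear map $\mathcal T\colon\mathcal F\to L^1(\PP)$ is a \emph{Stein operator}
for $\PP$ on $\mathcal F$ if $\int\mathcal Tf\,\dd\PP=0$ for all
$f\in\mathcal F$. \citet{Gonin2026} allow any class of test functions on which
their identity, \eqref{eq:stein} below, is well defined. We work with the largest
class on which both of its sides are finite Lebesgue integrals.

\begin{definition}[Admissible test functions]
\label{def:class}
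For $X\sim\mathcal G_d(\nu)$, let $\mathcal F_\nu$ consist of all Borel maps
$f\colon\R^d\to\R^d$ such that
\begin{equation}
  \E\bigl|\ip{X}{f(X)}\bigr|<\infty
  \qquad\text{and}\qquad
  \int\E\bigl|\ip{s}{f(X+sE)}\bigr|\,\nu(\dd s)<\infty.
  \label{eq:class}
\end{equation}
\end{definition}

\subsection{Earlier proofs}
\label{sec:earlier}

\paragraph{Through transforms.}
\citet{Gonin2026} differentiate \eqref{eq:cf}, write $(1-\im\ip st)^{-1}$ as an
integral, and integrate the resulting equation against the Fourier transform of
$f$. This presupposes that $\E\|X\|<\infty$ and that the inversion formula applies
to $f$. The finiteness of the mean and the extension to bounded Borel functions
are stated, without proof, in their Remark~4.3.

The shortest earlier route known to us avoids inversion by recognising the
derivative of the transform as the transform of the size-biased law. This is the
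classical computation behind the size-bias characterisation of nonnegative
infinitely divisible laws, due to \citet{Steutel1973}; see
\citet[Sections~2.2.1 and~11]{Arratia2019}, and
\citet[(1.2) and (1.4)]{Eisenbaum2021} for the multivariate statement. Starting
from \eqref{eq:cf}, it needs a preliminary argument to justify differentiation
under the expectation, such as a proof that the mean is finite or an analytic
continuation to the Laplace transform.

\paragraph{Through the L\'evy measure.}
\citet[Theorem~2.1]{Arras2019} prove a Stein identity for infinitely divisible
vectors with finite mean and bounded Lipschitz test functions, using the
covariance representation of \citet{Houdre1998}. One can also write $X$ as the sum
of the points of a Poisson process and apply the Mecke equation
\citep[Chapter~4]{Last2017}. In both cases one first computes the L\'evy measure
of $X$, and then invokes a more general identity of the same kind.

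\subsection{Origin of the present argument}

The two ingredients used below are classical. The size bias of a gamma variable,
and the rule that an independent sum is size biased by biasing one summand, are
well known; see \citet[Section~2.4]{Arratia2019} for the latter. The closest use
we know is that of \citet{Clark2026}, who applies this rule to the univariate
gamma convolution of a Bessel exit time and relates the increment to the Thorin
measure. Reduction to finite gamma convolutions is the traditional method for this
class \citep{Bondesson1992}, and \citet[Section~3]{Arras2019} pass Stein
identities to weak limits after truncating a L\'evy measure. Our contribution is
to show that these two ingredients suffice for the whole multivariate theorem.

% =====================================================================
\section{The Stein operator for MGGC}
\label{sec:main}
% =====================================================================

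\subsection{A proof by size bias}

Part (ii) of the next statement is Theorem~4.2 of \citet{Gonin2026}. Identities
between vectors are read coordinate by coordinate.

\begin{theorem}[Stein operator for $\mathcal G_d(\nu)$]
\label{thm:main}
Assume \eqref{eq:moment} and let $X\sim\mathcal G_d(\nu)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every Borel function $g\colon\R^d\to\R$ that is nonnegative or bounded,
\begin{equation}
  \E\bigl[X\,g(X)\bigr]=\int s\,\E\bigl[g(X+sE)\bigr]\,\nu(\dd s).
  \label{eq:bias}
\end{equation}
\item The class $\mathcal F_\nu$ contains all bounded Borel maps, and
$\mathcal T_\nu$ is a Stein operator for $X$ on it:
\begin{equation}
  \E\bigl[\ip{X}{f(X)}\bigr]=\int\E\bigl[\ip{s}{f(X+sE)}\bigr]\,\nu(\dd s),
  \qquad f\in\mathcal F_\nu.
  \label{eq:stein}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In the first two steps we prove \eqref{eq:bias} for a fixed $g\in C_c$.

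\smallskip\noindent\textbf{Step 1: finitely many atoms.}
Let $\nu=\sum_i\alpha_i\delta_{a_i}$ and $X=\sum_iZ_ia_i$ as in
Example~\ref{ex:finite}. Since $z\gamma_\alpha(z)=\alpha\gamma_{\alpha+1}(z)$ and
$Z_i+E$ has density $\gamma_{\alpha_i+1}$, integrating first in $Z_i$ gives
\[
  \E\bigl[Z_i\,g(X)\bigr]=\alpha_i\,\E\bigl[g(X+a_iE)\bigr].
\]
Multiply by $a_i$ and sum over $i$ to obtain \eqref{eq:bias}.

\smallskip\noindent\textbf{Step 2: rounding the scales.}
Let $r_n(s)=\min(\lfloor ns\rfloor/n,\,n)$, coordinatewise. Then $r_n$ takes
finitely many values, $\|r_n(s)\|\le\|s\|$ and $r_n(s)\to s$. By
\eqref{eq:moment}, each nonzero value is taken on a set of finite $\nu$-measure.
The image of $\nu$ under $r_n$, with the origin removed, thus defines a finite
gamma convolution $X^{(n)}$, for which Step~1 reads
\begin{equation}
  \E\bigl[X^{(n)}g(X^{(n)})\bigr]
  =\int r_n(s)\,\E\bigl[g\bigl(X^{(n)}+r_n(s)E\bigr)\bigr]\,\nu(\dd s).
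  \label{eq:rounded}
\end{equation}
The characteristic function of $X^{(n)}$ is \eqref{eq:cf} with $r_n(s)$ in place
of $s$ in the integrand. As $|\log(1-\im u)|\le|u|$ for real $u$, it tends to
$\varphi_X$ by dominated convergence. By independence and \ref{F1},
$X^{(n)}\Rightarrow X$ and $X^{(n)}+r_n(s)E\Rightarrow X+sE$ for each $s$. Now let
$n\to\infty$ in \eqref{eq:rounded}. On the left, $x\mapsto xg(x)$ is bounded and
continuous. On the right, the integrand converges pointwise and is dominated by
$\|g\|_\infty\|s\|$. The limit is \eqref{eq:bias}.

\smallskip\noindent\textbf{Step 3: all test functions.}
For each coordinate $j$, the positive measures
\begin{equation}
  A\mapsto\E\bigl[X_j\mathbf 1_A(X)\bigr]
  \qquad\text{and}\qquad
  A\mapsto\int s_j\,\PP(X+sE\in A)\,\nu(\dd s)
  \label{eq:measures}
\end{equation}
are finite on compact sets and agree on $C_c$, so they are equal by \ref{F2}. The
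second is finite, hence so is the first. This proves (i) and shows that
$\E\|X\|<\infty$, so that bounded Borel maps belong to $\mathcal F_\nu$.

For bounded $f$, take $g=f_j$ in the $j$-th coordinate of \eqref{eq:bias} and sum
over $j$ to get \eqref{eq:stein}. For any $f\in\mathcal F_\nu$, apply this to
$f\mathbf 1_{\{\|f\|\le R\}}$ and let $R\to\infty$, the domination being
\eqref{eq:class}. Finally, since $E$ has density $e^{-z}$, Fubini's theorem shows
that $(\mathcal T_\nu f)(X)$ is integrable and that its mean is the difference of
the two sides of \eqref{eq:stein}, which is zero.
\end{proof}

\begin{remark}[What has been simplified]
The only computation in the proof is $z\gamma_\alpha=\alpha\gamma_{\alpha+1}$.
There is no derivative to justify, no differential equation, no inversion
formula, and no L\'evy measure or Poisson process. The finiteness of the mean is a
conclusion instead of a prerequisite. Compared with the transform computation of
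Section~\ref{sec:earlier}, which is also brief once its preliminaries are granted,
the saving lies in those preliminaries rather than in the number of lines. The
price is that our argument is specific to gamma convolutions.
\end{remark}

\begin{remark}[Where the exponential variable comes from]
Since $X+sE\sim\mathcal G_d(\nu+\delta_s)$, identity \eqref{eq:bias} can be
written
\[
  x\,\PP_\nu(\dd x)=\int s\,\PP_{\nu+\delta_s}(\dd x)\,\nu(\dd s).
\]
Size bias adds one unit atom to the Thorin measure, just as it adds one to a gamma
shape. The same mechanism underlies the conjugacy of gamma process priors
\citep{Lo1982}.
\end{remark}

\begin{remark}[On the class of test functions]
Condition \eqref{eq:class} cannot be replaced by the integrability of
$\mathcal T_\nu f$ alone. Take $d=1$ and $\nu=\delta_1$, so that
$X\sim\mathrm{Exp}(1)$, and let $f(x)=e^xx^{-2}\mathbf 1_{\{x\ge1\}}$. Then
$\int_0^\infty e^{-z}f(x+z)\,\dd z=e^x/\max(x,1)$. Hence
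$(\mathcal T_\nu f)(x)=-e^x\mathbf 1_{\{x<1\}}$ is bounded, but
$\E[(\mathcal T_\nu f)(X)]=-1$. Both sides of \eqref{eq:stein} are infinite here.
\end{remark}

\subsection{Removing the moment condition}
\label{sec:nomoment}

Because $\varphi_X$ was never differentiated, the same proof applies to laws with
infinite mean. This is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Size bias on the whole class]
\label{prop:nomoment}
For every $X\sim\mathcal G_d(\nu)$, identity \eqref{eq:bias} holds for all Borel
$g\ge0$. In particular, $\E\|X\|<\infty$ if and only if \eqref{eq:moment} holds.
\end{proposition}

\begin{proof}
The ratio $|\log(1-\im u)|/\log(1+|u|)$ is continuous and positive for $u\ne0$,
and tends to $1$ at $0$ and at infinity. It therefore lies between two positive
constants. Absolute convergence in \eqref{eq:cf} at $t=(1,\dots,1)$ gives
$\int\log(1+\|s\|)\,\nu(\dd s)<\infty$. Thus $\nu$ is finite away from the origin,
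$X^{(n)}$ is still defined, and the characteristic functions in Step~2 converge
with a dominating function $C_t\log(1+\|s\|)$.

Suppose that $g$ is bounded and vanishes outside a ball of radius $R$. A line
meets this ball in a segment of length at most $2R$, so
\[
  \|s\|\int_0^\infty e^{-z}|g(x+zs)|\,\dd z\le\|g\|_\infty\min(\|s\|,2R),
  \qquad x\in\R^d.
\]
The right-hand side is $\nu$-integrable and nondecreasing in $\|s\|$. It therefore
dominates the integrand in \eqref{eq:rounded}, and it shows that the second
measure in \eqref{eq:measures} is finite on compact sets. The two measures are
then equal as before. The last assertion is the case $g=1$.
\end{proof}

% =====================================================================
\section{Kernel Stein Discrepancy for MGGC}
\label{sec:ksd}
% =====================================================================

We end with Theorem~5.7 of \citet{Gonin2026}, whose moment estimate now follows
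from Theorem~\ref{thm:main}. The compactness argument is theirs, adapted from
\citet{Gorham2017}; we only condense it.

As in their proof, let $k$ be a bounded continuous kernel on $\R^d$. The
reproducing kernel Hilbert space $\mathcal H_K$ of $K=kI_d$ then consists of
bounded continuous maps. For $\nu$ satisfying \eqref{eq:moment} and a law $\QQ$
with finite mean, set
\[
  \mathrm{KSD}(\QQ\,\|\,\PP_\nu)
  =\sup_{\|f\|_{\mathcal H_K}\le1}\Bigl|\int\mathcal T_\nu f\,\dd\QQ\Bigr|.
\]
By Theorem~\ref{thm:main}, this vanishes at $\QQ=\PP_\nu$.

\begin{theorem}[The KSD controls weak convergence]
Suppose that $\mathrm{KSD}(\,\cdot\,\|\,\PP_\nu)$ vanishes only at $\PP_\nu$, and
that $C:=\sup_N\int(\|s\|+\|s\|^2)\,\nu_N(\dd s)<\infty$. If
$\mathrm{KSD}(\PP_{\nu_N}\|\,\PP_\nu)\to0$, then $\PP_{\nu_N}\Rightarrow\PP_\nu$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:bias} to $\nu_N$, with $g=1$ and then with $g(x)=x_j$:
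\[
  \int\|x\|^2\,\PP_{\nu_N}(\dd x)
  =\Bigl\|\int s\,\nu_N(\dd s)\Bigr\|^2+\int\|s\|^2\,\nu_N(\dd s)\le C^2+C.
\]
The sequence is therefore tight, and $\|x\|$ is uniformly integrable along it. For
$f\in\mathcal H_K$, the function $\mathcal T_\nu f$ is continuous and grows at
most linearly. Every weak limit point $\QQ$ thus has finite mean and satisfies
$\int\mathcal T_\nu f\,\dd\QQ=\lim_N\int\mathcal T_\nu f\,\dd\PP_{\nu_N}=0$.
Hence $\QQ=\PP_\nu$, and Prokhorov's theorem gives the convergence.
\end{proof}

\subsection*{Statement on AI use}

This paper, including its proofs, was written by an AI system.

\end{document}
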